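\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bo}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf A short proof of the asymptotic expansion of the generalized SOBI estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized SOBI estimator recovers independent time series from their linear mixtures by means of linear and quadratic autocovariances. We give a short proof of the theorem of Miettinen, Matilainen, Nordhausen and Taskinen on its consistency and first-order expansion. The population objective function depends only on the squared elements of the unmixing matrix. Hence the estimating equations are weighted orthogonality relations between the rows, and they can be linearized without computing a Hessian. Existence, consistency and the expansion then follow together from the implicit function theorem. We also make explicit the conditions that the original statement leaves tacit, and explain why they cannot be omitted.
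\end{abstract}

\noindent{\it Keywords:} Autocorrelation, Blind Source Separation, Consistency, Estimating Equations, Independent Component Analysis

\section{Introduction}

Independent component analysis (ICA) seeks to undo an unknown linear mixing of independent signals. When the signals are time series, their serial dependence can be used to tell them apart. Second-order blind identification (SOBI) \citep{Bel97} relies on linear autocovariances, while the method of \citet{Hyv01} and the vSOBI estimator of \citet{Mat17} rely on volatility clustering. \citet{MMNT} combined the SOBI and vSOBI criteria into the generalized SOBI (gSOBI) estimator. Their main result, Theorem~1, states that the estimator is consistent and gives its first-order expansion. Throughout, we refer to the arXiv version of their paper.

Their proof is the only one we know for gSOBI. For SOBI see \citet{Mie16}, and for a related analysis of FastICA see \citet{Wei15}. It expands the gradient of the sample objective function around each row of the true unmixing matrix. This brings in the Hessian, which contains several matrices of lagged fourth moments, and these are reduced to scalars in a calculation that is not displayed. Consistency is used but not proved.

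Our proof avoids the Hessian. In terms of the squared elements of $\bo\Gamma=(\gamma_{jk})$, the population estimating equation for rows $j\neq l$ takes the form
\[
\sum_k\gamma_{jk}\gamma_{lk}\times(\text{weight})=0 .
\]
Every product $\gamma_{jk}\gamma_{lk}$ vanishes at the identity matrix, so the weights only have to be evaluated there and need not be differentiated. Since the equations are polynomial in finitely many moments, the rest of the argument is deterministic and yields consistency at no extra cost.

The ingredients are known. Passing to squared coordinates appears in \citet{Com94} and underlies the ``hidden convexity'' of \citet{BRV18}. Our formula for the quadratic autocovariance is equivalent to the additivity of cumulants used by \citet{Hyv01}. Obtaining consistent roots by local inversion is classical \citep{Fou77}. The final $2\times2$ elimination is the one in \citet{MMNT}, and such pairwise decoupling is familiar in ICA \citep{Car98}. What we add is the short route from the objective function to that elimination.

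Section~\ref{sec:model} fixes the model. Section~\ref{sec:gsobi} defines the estimator, states the theorem and, as a complement, relates it to the global maximizer of the objective function. Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Independent component model}
\label{sec:model}

We observe $\bo x_1,\dots,\bo x_n$ from $\bo x_t=\bo\Omega\bo s_t$, where $\bo\Omega$ is an invertible $p\times p$ matrix and the stationary series $\bo s$ satisfies
\begin{itemize}
\item[(A1)] $\E(\bo s_t)=\bo 0$ and $\cov(\bo s_t)=\bo I_p$;
\item[(A2)] the $p$ component series are mutually independent.
\end{itemize}
As in the theorem to be proved, we take $\bo\Omega=\bo I_p$ from now on. All moments that appear below are assumed finite. We write $\bo S=\cov(\bo x_t)$ and
\[
\mu_{\tau j}=\E(x_{tj}x_{t+\tau,j}),\qquad \nu_{\tau j}=\E(x_{tj}^2x_{t+\tau,j}^2)-1 ,
\]
and $\bo e_1,\dots,\bo e_p$ is the standard basis of $\mathbb R^p$.

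\section{Generalized SOBI estimator}
\label{sec:gsobi}

Fix $b\in[0,1]$ and finite lag sets $\cT_1$ and $\cT_2$. A set with zero weight is taken to be empty, so that $\cT_1=\emptyset$ if $b=0$ and $\cT_2=\emptyset$ if $b=1$. For $\bo\gamma\in\mathbb R^p$ and $y_t=\bo\gamma^T\bo x_t$, let
\begin{gather*}
m_\tau(\bo\gamma)=\E(y_ty_{t+\tau}),\qquad q_\tau(\bo\gamma)=\E(y_t^2y_{t+\tau}^2)-1,\\
f(\bo\gamma)=b\sum_{\tau\in\cT_1}m_\tau(\bo\gamma)^2+(1-b)\sum_{\tau\in\cT_2}q_\tau(\bo\gamma)^2 .
\end{gather*}
The gSOBI objective function of $\bo\Gamma=(\bo\gamma_1,\dots,\bo\gamma_p)^T$ is $\sum_jf(\bo\gamma_j)$, and the constraint is $\bo\Gamma\bo S\bo\Gamma^T=\bo I_p$.

\subsection{Estimating equations}

Put $\bo T=\frac12\nabla f$, which is the function $\bo T$ of \citet[Definition~1]{MMNT}. A plane rotation of rows $j$ and $l$ preserves the constraint and changes the objective function at the rate $2(\bo\gamma_l^T\bo T(\bo\gamma_j)-\bo\gamma_j^T\bo T(\bo\gamma_l))$. This rate must vanish at a maximum.

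Let the vector $\bo\eta$ list the moments which determine $\bo S$ and $f$. These are the distinct elements of $\bo S$, the $\E(x_{ti}x_{t+\tau,j})$ for $\tau\in\cT_1$, and the $\E(x_{ti}x_{tj}x_{t+\tau,k}x_{t+\tau,l})$ for $\tau\in\cT_2$. Denote the true value by $\bo\eta_0$ and the vector of sample moments by $\hat{\bo\eta}$. Substituting $\hat{\bo\eta}$ gives $\hat{\bo S}$ and $\hat{\bo T}$. The proof does not depend on how the sample moments are centered, or on whether the divisor is $n$ or $n-\tau$.

\begin{definition}
A gSOBI estimate is a solution of
\begin{equation}\label{ee}
\bo\gamma_j^T\hat{\bo S}\bo\gamma_l=\delta_{jl},\qquad
\bo\gamma_l^T\hat{\bo T}(\bo\gamma_j)=\bo\gamma_j^T\hat{\bo T}(\bo\gamma_l),\qquad j,l=1,\dots,p .
\end{equation}
\end{definition}

\subsection{Asymptotic properties}

Write $\bo T_j=\hat{\bo T}(\bo e_j)$.\footnote{The display defining $\bo T_j$ in \citet{MMNT} omits the factors $1/n$ of the sample averages. They are present in the definition of $\hat{\bo T}$ in their proof.} For $j\ne l$, let
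\begin{align*}
c_{jl}&=2b\sum_{\tau\in\cT_1}\mu_{\tau j}(\mu_{\tau l}-\mu_{\tau j})
+4(1-b)\sum_{\tau\in\cT_2}\bigl(\nu_{\tau l}-\nu_{\tau j}(\nu_{\tau j}+1)+2\nu_{\tau l}\mu_{\tau j}\mu_{\tau l}\bigr),\\
d_{jl}&=2b\sum_{\tau\in\cT_1}(\mu_{\tau j}-\mu_{\tau l})^2
+4(1-b)\sum_{\tau\in\cT_2}\bigl(\nu_{\tau j}^2+\nu_{\tau l}^2-2(\nu_{\tau j}+\nu_{\tau l})\mu_{\tau j}\mu_{\tau l}\bigr),
\end{align*}
and note that $d_{jl}=-c_{jl}-c_{lj}$. The third assumption of \citet{MMNT} reads:
\begin{itemize}
\item[(A3)] for each pair $j\neq l$, some term of the two sums in $d_{jl}$ is nonzero.
\end{itemize}
Let $\bo R$ be the matrix with elements $R_{jl}=\bo e_l^T\bo T_j-\bo e_j^T\bo T_l$, and put
\[
\varepsilon_n=\|\hat{\bo\eta}-\bo\eta_0\|,\qquad \Delta_n=\|\hat{\bo S}-\bo I_p\|+\|\bo R\| .
\]
The original proof appeals to Slutsky's theorem, and thereby tacitly uses
\begin{itemize}
\item[(A4)] $\varepsilon_n\to_P0$ and $\sqrt n\,\Delta_n=O_P(1)$.
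\end{itemize}

\begin{theorem}\label{main}
Assume (A1)--(A4), and that the denominators $d_{jl}$ are nonzero. There is a fixed neighborhood $\mathcal N$ of $\bo I_p$ in which, with probability tending to one, \eqref{ee} has exactly one solution $\hat{\bo\Gamma}$. It satisfies $\hat{\bo\Gamma}\to_P\bo I_p$ and
\begin{align*}
\sqrt n\,(\hat\gamma_{jj}-1)&=-\tfrac12\sqrt n\,(\hat S_{jj}-1)+o_P(1),\\
\sqrt n\,\hat\gamma_{jl}&=\frac{\bo e_l^T\sqrt n\,\bo T_j-\bo e_j^T\sqrt n\,\bo T_l+c_{jl}\sqrt n\,\hat S_{jl}}{d_{jl}}+o_P(1),\qquad j\ne l .
\end{align*}
If (A4) is weakened to $\varepsilon_n\to_P0$, the same holds with $O_P(\sqrt n\,\varepsilon_n\Delta_n)$ in place of $o_P(1)$. This remainder is still $o_P(1)$ when $\varepsilon_n=o_P(n^{-1/4})$.
\end{theorem}

This is Theorem~1 of \citet{MMNT}, with local uniqueness and a remainder bound added. By uniqueness, the expansion holds for every consistent sequence of solutions. We have spelled out three points which their statement leaves implicit. Without them it would be undefined or false.

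\emph{The denominators.} The expansion has a meaning only if $d_{jl}\neq0$. Assumption (A3) ensures this unless terms of opposite sign cancel, which can happen; see Section~\ref{sec:max}.

\emph{The sample moments.} Assumptions (A1)--(A3) do not make them converge. For $p=1$ we have $\hat\gamma=\hat S^{-1/2}$, so consistency and the expansion hold if and only if $\hat S-1=o_P(n^{-1/4})$. This fails for Gaussian white noise multiplied by a single nondegenerate random scale. Assumption (A4) follows from root-$n$ consistency of the sample moments, which is an explicit hypothesis of the SOBI theorem of \citet{Mie16}.

\emph{The choice of solution.} Permuting the rows of a solution or changing their signs gives another one, so a solution has to be selected. Selecting the global maximizer does not work under (A1)--(A4) alone, as we show next.

\subsection{The maximizer of the objective function}
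\label{sec:max}

Nothing in this subsection is used to prove Theorem~\ref{main}.

Let $0<b<1$ and $\cT_1=\cT_2=\{1\}$. Let $\bo x$ consist of two independent copies of $(\xi_t+\xi_{t-1})/\sqrt2$, where the $\xi_t$ are iid uniform with mean zero and variance one. Then $\mu_{1j}=1/2$ and $\nu_{1j}=(\E\xi_t^4+3)/4-1=1/5$, so $d_{12}=-12(1-b)/25\neq0$. The series is bounded and $1$-dependent, so all hypotheses of Theorem~\ref{main} hold. However, for a unit vector $\bo\gamma$, formula \eqref{mq} of the Appendix gives
\[
m_1(\bo\gamma)=\tfrac12,\qquad q_1(\bo\gamma)=\tfrac15+\tfrac35\gamma_1^2\gamma_2^2 .
\]
Thus $\bo I_2$ \emph{minimizes} the population objective function. By uniform convergence on the orthogonal group, all elements of the sample maximizer tend in absolute value to $1/\sqrt2$. The example also shows how cancellation arises. A slight change in the moving average weights of one component makes the first sum in $d_{12}$ positive and leaves the second negative, so that $d_{12}=0$ for one value of $b$.

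A simple condition rules out both phenomena.

\begin{theorem}\label{max}
Assume (A1)--(A3), $\varepsilon_n\to_P0$, and $|\nu_{\tau j}|\geq2\mu_{\tau j}^2$ for all $j$ and all $\tau\in\cT_2$. Then every $d_{jl}$ is positive. With probability tending to one, every constrained maximizer of the sample objective function equals the matrix $\hat{\bo\Gamma}$ of Theorem~\ref{main}, up to the order and signs of its rows.
\end{theorem}

The condition is void for SOBI. It holds for Gaussian components, where $\nu_{\tau j}=2\mu_{\tau j}^2$, and for serially uncorrelated ones such as GARCH processes. It also holds for $\sum_i\psi_iz_{t-i}$ when all $\psi_i\geq0$ and $z$ is a GARCH$(1,1)$ process with Gaussian innovations and unit variance. Indeed, each fourth moment of $z$ is at least its value for Gaussian white noise: the unpaired ones vanish by symmetry, $\E z_t^4\geq3$, and in the usual notation
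\[
\cov(z_t^2,z_{t+k}^2)=(\alpha+\beta)^{k-1}\bigl(\alpha\,\var(z_t^2)+\beta\,\var(\sigma_t^2)\bigr)\geq0,\qquad k\geq1 .
\]
These cases include all four simulation models of \citet{MMNT}.

\section{Conclusion}
\label{sec:conc}

In squared coordinates, the constants of the gSOBI expansion are differences of first partial derivatives of one polynomial at the basis vectors. This removes the Hessian calculation from the proof, and a single local inversion gives both consistency and the expansion. In general the theorem concerns the solution of the estimating equations near the true unmixing matrix. Under the condition of Theorem~\ref{max}, that solution is also the global maximizer.

\section*{Appendix}

\subsection*{Proof of Theorem~\ref{main}}

\emph{Squared coordinates.} Put $\bo w=(\gamma_1^2,\dots,\gamma_p^2)^T$ and multiply out $y_ty_{t+\tau}$ and $y_t^2y_{t+\tau}^2$. By (A1) and (A2), a term in which some component occurs exactly once has mean zero. The remaining terms give
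\begin{equation}\label{mq}
m_\tau=\sum_k\mu_{\tau k}w_k,\qquad q_\tau=\sum_{k,l}Q_{\tau kl}w_kw_l-1,
\end{equation}
where $Q_{\tau kk}=1+\nu_{\tau k}$ and, from the three pairings of four factors, $Q_{\tau kl}=1+2\mu_{\tau k}\mu_{\tau l}$ for $k\neq l$. Hence $f(\bo\gamma)=h(\bo w)$ for a polynomial $h$, and the $k$th element of $\bo T(\bo\gamma)$ is $\gamma_kh_k(\bo w)$, where $h_k=\partial h/\partial w_k$. By \eqref{mq},
\[
h_k(\bo e_j)=2b\sum_{\tau\in\cT_1}\mu_{\tau j}\mu_{\tau k}+4(1-b)\sum_{\tau\in\cT_2}\nu_{\tau j}Q_{\tau jk},
\]
so that $c_{jl}=h_j(\bo e_l)-h_j(\bo e_j)$.

\medskip
\noindent\emph{Linearization.} Let $F(\bo\Gamma,\bo\eta)=(\bo A,\bo B)$, where
\[
A_{jl}=\bo\gamma_j^T\bo S\bo\gamma_l-\delta_{jl},\qquad B_{jl}=\bo\gamma_l^T\bo T(\bo\gamma_j)-\bo\gamma_j^T\bo T(\bo\gamma_l)
\]
are computed from the moments $\bo\eta$. This is a polynomial map into the $p^2$-dimensional space of pairs of a symmetric and a skew-symmetric matrix, and \eqref{ee} says that $F(\bo\Gamma,\hat{\bo\eta})=0$. Take $\bo\eta=\bo\eta_0$ and $\bo\Gamma=\bo I_p+\bo H$, and let $\bo w_j$ contain the squared elements of $\bo\gamma_j$. Up to $O(\|\bo H\|^2)$,
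\begin{align*}
A_{jl}&=H_{jl}+H_{lj},\\
B_{jl}&=\sum_k\gamma_{jk}\gamma_{lk}\bigl(h_k(\bo w_j)-h_k(\bo w_l)\bigr)=c_{lj}H_{jl}-c_{jl}H_{lj},\qquad j\neq l,
\end{align*}
because, to this order, $\gamma_{jk}\gamma_{lk}$ is $H_{jl}$ for $k=l$, $H_{lj}$ for $k=j$, and zero otherwise. Thus $F(\bo I_p,\bo\eta_0)=0$. Since $c_{jl}+c_{lj}=-d_{jl}\neq0$, the derivative $L:\bo H\mapsto(\bo A,\bo B)$ has the inverse
\begin{equation}\label{inv}
H_{jj}=\tfrac12A_{jj},\qquad H_{jl}=-(B_{jl}+c_{jl}A_{jl})/d_{jl},\quad j\neq l .
\end{equation}

\medskip
\noindent\emph{Inversion.} Write $\varepsilon=\|\bo\eta-\bo\eta_0\|$. By the implicit function theorem, there is a neighborhood $\mathcal N$ of $\bo I_p$ in which, for all small $\varepsilon$, the map $F(\cdot,\bo\eta)$ has exactly one zero $\bo I_p+\bo H$. This zero is a smooth function of $\bo\eta$, so $\bo H=O(\varepsilon)$. The derivative of $F(\cdot,\bo\eta)$ is therefore $L+O(\varepsilon)$ on the segment from $\bo I_p$ to $\bo I_p+\bo H$. Integrating along the segment gives $0=F(\bo I_p,\bo\eta)+(L+O(\varepsilon))\bo H$, and hence
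\[
\bo H=-L^{-1}F(\bo I_p,\bo\eta)+O\bigl(\varepsilon\,\|F(\bo I_p,\bo\eta)\|\bigr).
\]
As $\varepsilon_n\to_P0$, all this applies to $\bo\eta=\hat{\bo\eta}$ with probability tending to one, which proves existence, uniqueness and consistency. Since $F(\bo I_p,\hat{\bo\eta})=(\hat{\bo S}-\bo I_p,\bo R)$, formula \eqref{inv} gives both expansions with remainder $O_P(\sqrt n\,\varepsilon_n\Delta_n)$. This is $o_P(1)$ under (A4). It is also $o_P(1)$ if $\varepsilon_n=o_P(n^{-1/4})$, because $F(\bo I_p,\bo\eta_0)=0$ implies $\Delta_n=O_P(\varepsilon_n)$. \qed

\subsection*{Proof of Theorem~\ref{max}}

We adapt the usual convexity argument for cumulant criteria \citep{Com94,Mie15}. Put $N_{\tau kl}=Q_{\tau kl}-1$. The hypothesis gives
\[
N_{\tau kl}^2\leq|\nu_{\tau k}\nu_{\tau l}|\leq\tfrac12(\nu_{\tau k}^2+\nu_{\tau l}^2)
\]
for all $k,l$ and $\tau\in\cT_2$. Hence $(\nu_{\tau k}+\nu_{\tau l})N_{\tau kl}\leq\nu_{\tau k}^2+\nu_{\tau l}^2$. So every term of $d_{kl}$ is nonnegative, and $d_{kl}>0$ by (A3).

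For a unit vector $\bo\gamma$ the $w_k$ sum to one, so \eqref{mq} and Jensen's inequality give
\[
m_\tau^2\leq\sum_kw_k\mu_{\tau k}^2,\qquad
q_\tau^2\leq\sum_{k,l}w_kw_lN_{\tau kl}^2\leq\sum_kw_k\nu_{\tau k}^2 .
\]
Thus $f(\bo\gamma)\leq\sum_kw_kf(\bo e_k)$. If $w_kw_l>0$ for some $k\neq l$, equality would force $\mu_{\tau k}=\mu_{\tau l}$ on $\cT_1$ and $\nu_{\tau k}=\nu_{\tau l}=N_{\tau kl}$ on $\cT_2$, contrary to (A3). Summing over the rows of an orthogonal matrix, we obtain $\sum_jf(\bo\gamma_j)\leq\sum_kf(\bo e_k)$, with equality exactly at the signed permutation matrices.

The matrices satisfying the sample constraint are $\bo U\hat{\bo S}^{-1/2}$ with $\bo U$ orthogonal. Since $\varepsilon_n\to_P0$, the sample objective function at $\bo U\hat{\bo S}^{-1/2}$ converges in probability to the population one at $\bo U$, uniformly on the compact orthogonal group. Hence, with probability tending to one, every sample maximizer lies in $\mathcal N$ after a change of the order and signs of its rows. It is still a maximizer after this change, so it solves \eqref{ee}, and it equals $\hat{\bo\Gamma}$ by the uniqueness in Theorem~\ref{main}. \qed

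\end{document}
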